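# Individual Iterates Can Lose a Power of T on Self-Bounding Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For Lipschitz convex losses, returning the last iterate of stochastic gradient descent (SGD) in place of an average costs a logarithmic factor. Lei, Yang, Tang and Zhou (2019) studied individual iterates under the weaker self-bounding condition $\|f'\|^2\le Af+B$. We show that the cost can then be a power of the number of steps $T$.

For Euclidean SGD with non-increasing step sizes at most $2/A$, we determine the dimension-free worst case of the expected risk plus $B/A$ up to absolute constants. The result covers the last iterate and the best output from any final window of iterates. When $B$ and the optimal risk vanish, a fixed step size $\eta\le2/A$ gives the last iterate the exact rate $T^{-1+\eta A/4}$, against $1/T$ for averaging. In the same regime, the best last-iterate rate that a predetermined positive step size sequence can guarantee at all horizons is $(\log T)/T$. These lower bounds use exact subgradients in dimension $T+2$.

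We also show that the selection rule of Lei et al. does not have its stated rates with stochastic gradients. On $T$-dependent linear models in dimension at most three, its expected excess risk is $\Omega(1)$ with their step sizes for convex problems, and $\Omega(T^{-1/2})$ with their step sizes for strongly convex problems.

## 1 Introduction

The classical guarantees for SGD concern an average of its iterates. A single recent iterate is often preferred in practice, because it keeps the structure produced by the updates and carries no weight from early iterates. For Lipschitz convex losses and the standard step sizes, the last iterate is worse than the average by a factor $\log T$ in the worst case [7, 13].

Lei, Yang, Tang and Zhou [10] proposed to remove this factor by selecting an individual iterate with a test on two consecutive iterates. A distinctive feature of their work is that subgradients need not be bounded. They assume only the self-bounding condition
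$$\|f'(w,z)\|^2\le Af(w,z)+B,$$
which covers Lipschitz losses and non-negative smooth losses at once [4, 17]. For averaged iterates, this condition gives the same fast rate $1/T$ at zero noise as smoothness does [14]. This raises a question: is the price of an individual iterate still logarithmic under this condition?

We show that it is not. A large loss permits a large subgradient, and a large subgradient can raise the loss further. The penalty that is added to the risk in the Lipschitz case therefore appears in an exponent. Our contributions are as follows.

- **A tight formula.** We prove a lower bound for every positive step size sequence and every output in the convex hull of a final window of iterates. A random iterate from the window matches it whenever the step sizes are non-increasing and at most $2/A$. At zero noise and the largest step size allowed in [10], the last iterate has the exact rate $T^{-7/8}$.
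- **The online rate.** At zero noise, the optimal last-iterate rate over predetermined step sizes is $1/T$ if the horizon is known, and $(\log T)/T$ if one sequence must serve all horizons.
- **Counterexamples for the selection rule.** With exact subgradients the analysis of [10] is valid, and our formula shows that its gain over the last iterate can be polynomial. With stochastic gradients, Theorems 1, 2 and 6 of [10] fail by polynomial factors. One counterexample is a consistent least squares problem with three data points.

Section 2 gives the setting and the main idea. Sections 3 and 4 contain the results and their relation to earlier work, and Section 5 concludes. All proofs are in the appendix.

## 2 Setting and Motivation

### 2.1 Background

We minimize $\phi(w)=\mathbb E_z[f(w,z)]$ over $\mathbb R^d$, where each $f(\cdot,z)$ is convex and non-negative. For constants $A>0$ and $B\ge0$ we assume
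$$\|g\|^2\le Af(w,z)+B\qquad\text{for all } w,\ z \text{ and } g\in\partial_wf(w,z). \tag{2.1}$$
The norm is Euclidean. Given independent examples $z_1,z_2,\dots$ and predetermined step sizes $\eta_t>0$, SGD performs
$$w_{t+1}=w_t-\eta_tf'(w_t,z_t),\qquad f'(w_t,z_t)\in\partial_wf(w_t,z_t). \tag{2.2}$$
This is the stochastic composite mirror descent of [10] with mirror map $\frac12\|\cdot\|^2$ and no regularizer. Lower bounds for (2.2) are therefore lower bounds for that framework.

Fix $\phi^*\ge0$ and $D>0$. An *instance* consists of a dimension, a distribution, losses satisfying (2.1), a subgradient selection $f'$ and an initial point $w_1$. We require a minimizer $w^*$ with $\phi(w^*)=\phi^*$ and $\|w_1-w^*\|\le D$. We call
$$\nu=\phi^*+B/A$$
the *noise level*. The case $\nu=0$ is the interpolation regime.

### 2.2 Output rules

For $1\le k\le T+1$, let $\mathcal W_k$ be the convex hull of $w_k,\dots,w_{T+1}$. Define
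$$R_{T,k}=\sup_{\text{instances}}\ \mathbb E\Big[\min_{w\in\mathcal W_k}\phi(w)\Big]+\frac BA,\qquad R_T=R_{T,T+1}.$$
A lower bound on $R_{T,k}$ applies to every rule that selects or averages iterates from this window, even a rule that knows $\phi$. When $\nu=0$, $R_T$ is the worst-case excess risk of the last iterate.

The algorithm SCMDI of [10] runs (2.2) for $2T-1$ steps and forms a weighted average $\bar w_T$ of $w_1,\dots,w_T$. It returns $w_{T^*}$, where $T^*$ is the largest $t\in\{T,\dots,2T-1\}$ such that
$$\|\bar w_T-w_t\|^2-\|\bar w_T-w_{t+1}\|^2\le T^{-1}\|\bar w_T-w_T\|^2. \tag{2.3}$$

### 2.3 Motivation

We describe the idea informally. Let $f=h^2/2$, where $h\ge0$ is convex and 1-Lipschitz. Then (2.1) holds with $A=2$ and $B=0$. A step of size $\gamma$ on $f$ is a step of size $\gamma h(w_t)$ on $h$.

On the hard Lipschitz functions of [7, 15], a step taken $j$ iterations before the end raises the objective by about $1/j$ times its size. The best constant is $1/4$. Here the size is proportional to the current value, so the increments compound:
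$$h(w_{T+1})\approx h(w_1)\prod_{j=1}^T\Big(1+\frac{\gamma}{4j}\Big)\approx h(w_1)\,T^{\gamma/4}.$$
Thus $f$ can grow by a factor $T^{\gamma/2}$. We carry this out for arbitrary step sizes. We also show that, for non-increasing step sizes, neither other self-bounding losses nor sampling can do more harm.

## 3 Lower and Upper Bounds

### 3.1 Recent iterates

For a horizon $T$, put
$$\gamma_t=\frac{A\eta_t}2,\qquad S_t=1+\sum_{i=t}^T\gamma_i,\qquad \rho_k=\sum_{t=1}^{k-1}\frac{\gamma_t\min\{\gamma_t,1\}}{S_t},$$
so that $S_{T+1}=1$. Our bounds are stated in terms of
$$E_k=\Big(\nu+\frac{AD^2}{S_1}\Big)\exp\Big(\frac{\rho_k}2\Big). \tag{3.1}$$
The first factor is the guarantee for averaging. The second is the price of using only recent iterates.

**Theorem 1.** *For any positive step sizes $\eta_1,\dots,\eta_T$, there is an instance in dimension $T+2$, with a loss that does not depend on $z$, such that*
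$$\phi(w)+B/A\ge E_k/60\qquad\text{for all } 1\le k\le T+1 \text{ and } w\in\mathcal W_k.$$

The next theorem shows that an individual iterate attains this bound.

**Theorem 2.** *Let $2/A\ge\eta_1\ge\dots\ge\eta_T>0$ and $1\le k\le T+1$. Set $\gamma_{T+1}=1/2$. Draw $\tau\in\{k,\dots,T+1\}$ independently of the data, with probabilities proportional to $\gamma_k,\dots,\gamma_{T+1}$. Then every instance satisfies*
$$\mathbb E[\phi(w_\tau)]+B/A\le27E_k.$$
*Consequently $E_k/60\le R_{T,k}\le27E_k$.*

Below, $\asymp$ denotes equality up to absolute constant factors.

**Corollary 3.** *(a) Let $\eta_t=\eta\le2/A$ and $\gamma=A\eta/2$. For the window of the last $m$ iterates, $1\le m\le T$,*
$$R_{T,T+2-m}\asymp\Big(\nu+\frac{AD^2}{1+\gamma T}\Big)\Big(\frac{1+\gamma T}{1+\gamma m}\Big)^{\eta A/4}.$$
*(b) If $\eta_t=2(T-t+1)/(AT)$, then $R_T\asymp\nu+AD^2/T$.*

Consider $\eta=1/(2A)$, the largest step size in [10]. If $\nu=0$, the last iterate has worst-case risk of order $AD^2T^{-7/8}$. If $\nu>0$, its worst-case excess risk *grows* like $\nu T^{1/8}$, while that of the average stays bounded. Any rule confined to the last $m$ iterates loses the factor $(T/m)^{1/8}$. An optimal selection rule must therefore be prepared to go back a constant fraction of the run.

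### 3.2 Unknown horizon

The step sizes of Corollary 3(b) depend on $T$, so they are unavailable in online learning. The next theorem gives the exact price of this restriction. Its lower bound does not require monotone or bounded step sizes.

**Theorem 4.** *Let $\nu=0$. There are absolute constants $c,C>0$ with the following properties. Every predetermined positive sequence $(\eta_t)_{t\ge1}$ satisfies*
$$\limsup_{T\to\infty}\frac{T\,R_T}{\log T}\ge cAD^2.$$
*The sequence $\eta_t=2/(A\log(et))$ satisfies $R_T\le CAD^2\log(eT)/T$ for all $T$.*

### 3.3 The selection rule SCMDI

One might hope that the test (2.3) removes the factor $\exp(\rho_k/2)$. It does so with exact subgradients. Under sampling, it can do much worse than the last iterate.

**Theorem 5.** *In each case below, and for every sufficiently large $T$, there is a linear model $f(w,(x,y))=\psi(\langle w,x\rangle-y)$ with the stated properties. Its distribution has three atoms, $\|x\|\le1$ and $w_1=0$.*

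*(a) Let $\eta_t=\eta\le1/4$. The model is least squares in $\mathbb R^3$, with $A=2$, $B=0$, $\phi^*=0$ and $\|w^*\|=1$, and*
$$\mathbb E[\phi(w_{T^*})]-\phi^*\ge\eta^2/3840.$$

*(b) Let $\eta_t=\mu/\sqrt t$ or $\eta_t=\mu/\sqrt T$, with $\mu\le1/4$. The model is least squares in $\mathbb R^2$, with $A=2$, $B=0$, $\phi^*\le1/2$ and $\sup_t\mathbb E\|w_t-w^*\|^2\le16$, and*
$$\mathbb E[\phi(w_{T^*})]-\phi^*\ge\mu^2/7680.$$

*(c) Let $\eta_t=2/(\sigma(t+2))$ with $\sigma=1/16$. The model is in $\mathbb R^2$, with $A=4$, $B=2$, $\phi^*\le1$ and $\|w^*\|^2\le32$. The risk $\phi$ is $\sigma$-strongly convex, and*
$$\mathbb E[\phi(w_{T^*})]-\phi^*\ge1/(60\sqrt T).$$

**Remark 1.** Theorem 2 of [10] asserts $O(1/T)$ in case (a), on letting $B\downarrow0$. Theorem 1 and Corollary 3(b) of [10] assert $O(T^{-1/2})$ in case (b). Theorem 6 of [10] asserts $O(1/T)$ in case (c). Their constants stay bounded along our families, so these assertions are false as stated.

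The gap is in inequality (B.5) of the supplement to [10]. There, a bound that holds in expectation for each fixed $t$ is used at $t=T^*$, although the event $\{T^*=t\}$ depends on $z_t$ and on later examples. The step is valid when the loss does not depend on $z$. The results of [10] on averaged iterates do not use it.

## 4 Discussions

**Lipschitz losses.** Shamir and Zhang [13] proved the logarithmic upper bound for the last iterate, and Harvey et al. [7] proved the matching lower bound. Our hard function adapts their triangular maximum of linear forms. Zamani and Glineur [15] found the exact constants, and Beretta et al. [2] studied the dependence on the dimension.

Horizon-dependent step sizes remove the logarithm [8], and linear decay suffices [3, 15]. Corollary 3(b) uses that schedule. Kornowski and Shamir [9] showed that horizon-free step sizes must lose a polylogarithmic factor for Lipschitz losses. Theorem 4 determines the exact factor for self-bounding losses at zero noise.

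**Smooth losses.** A non-negative $\beta$-smooth loss satisfies (2.1) with $A=2\beta$ and $B=0$. For such losses and constant step sizes, Attia et al. [1] proved a last-iterate upper bound containing the factor $T^{\beta\eta/2}$. Garrigos et al. [5] obtained related bounds, and Schliserman and Koren [12] give near-optimal bounds under interpolation.

The exponent in [1] equals our $\eta A/4$. Theorem 2 shows that it needs only (2.1), and extends it to all non-increasing step sizes at most $2/A$ and to all final windows. Theorem 1 shows that it cannot be improved under (2.1). This holds even with exact subgradients, where smoothness would give the rate $1/T$. The proof of Theorem 2 uses the weighted comparison points of [15], as do [1, 11]. Lemma A.1 takes the place of smoothness.

**Polynomial lower bounds.** The closest lower bound is that of Zamani and Glineur [16], who showed that the last iterate with the Polyak step size has rate $T^{-1/4}$ on Lipschitz functions. Through the substitution $f=h^2/2$, this is essentially the case $\eta_t=2/A$, $\nu=0$, $k=T+1$ of Theorem 1. That step size lies outside the range of [10].

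Goujaud, Taylor and Dieuleveut [6] showed that the last iterate with a constant step size has no uniform convergence rate under a quadratic upper bound on $f$. At zero noise that condition is weaker than (2.1), and Theorem 2 shows that the two classes behave differently.

**Scope.** Theorem 2 concerns the Euclidean method without a regularizer. The instances of Theorem 1 are general convex losses, not linear models. All hard instances depend on the horizon. Formula (3.1) controls $\phi+B/A$ up to constants, so it does not determine the excess risk when $\nu$ is the dominant term and $\rho_k$ is bounded.

## 5 Conclusion

Under the self-bounding condition, the price of a recent individual iterate is $\exp(\rho_k/2)$ for non-increasing step sizes at most $2/A$. For the last iterate with a constant step size, this is a power of $T$. At zero noise, the best horizon-free step sizes leave a factor $\log T$. The test of [10] avoids the loss with exact subgradients, but can fail polynomially under sampling. It remains to determine the last-iterate exponent for linear models and for non-Euclidean mirror maps.

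# Appendix

## A Normalization and a Basic Inequality

Replace $f$ by $\tilde f=\frac2A(f+\frac BA)$. Then $\|\tilde f'\|^2\le2\tilde f$, and (2.2) is SGD on $\tilde f$ with step sizes $\gamma_t$. The quantities $\phi+B/A$, $\nu$ and $E_k$ are all multiplied by $2/A$. In Appendices A–D we may therefore assume
$$A=2,\qquad B=0,\qquad\eta_t=\gamma_t,\qquad\nu=\phi^*.$$
Our hard losses are pointwise at least $\nu$, so they remain non-negative when the normalization is undone.

Since $\gamma_t=S_t-S_{t+1}$, telescoping gives
$$\sum_{t=1}^T\frac{\gamma_t}{S_t^2}\le\sum_{t=1}^T\Big(\frac1{S_{t+1}}-\frac1{S_t}\Big)\le1,\qquad\sum_{t=i}^T\frac{\gamma_t}{\sqrt{S_t}}\le2\big(\sqrt{S_i}-1\big). \tag{A.1}$$

**Lemma A.1.** *Let $f:\mathbb R^d\to\mathbb R$ be convex, with $\|g\|^2\le2f(w)$ whenever $g\in\partial f(w)$. Then $\sqrt{2f}$ is 1-Lipschitz. For all $u,w$, all $g\in\partial f(w)$ and all $\alpha\in(0,1]$,*
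$$\langle g,w-u\rangle\ge f(w)+\frac{1-\alpha}2\|g\|^2-\frac{f(u)}\alpha. \tag{A.2}$$

*Proof.* Along a line with unit speed, $f$ is locally Lipschitz, and its derivative is at most $\sqrt{2f}$ in absolute value almost everywhere. Hence $\sqrt{2f+\epsilon}$ is 1-Lipschitz for each $\epsilon>0$. Letting $\epsilon\to0$ gives the first claim.

Put $u'=u+(1-\alpha)g$. Convexity gives
$$f(u')\ge f(w)+\langle g,u-w\rangle+(1-\alpha)\|g\|^2.$$
The first claim and the convexity of the square give
$$f(u')\le\tfrac12\Big(\sqrt{2f(u)}+(1-\alpha)\|g\|\Big)^2\le\frac{f(u)}\alpha+\frac{1-\alpha}2\|g\|^2.$$
Combining the two bounds proves (A.2). ∎

## B Proof of the Lower Bound

We first reduce the construction to a scalar recursion.

**Lemma B.1.** *Let $h_0,r,\xi_1,a_1,\dots,a_T\ge0$ with $h_0\xi_1=0$. Put $\xi_{t+1}=\xi_t+a_t^2$ and assume $\xi_{T+1}\le1$. Define*
$$b_t=\sqrt{1-\xi_t},\qquad c_t=a_tb_t-\xi_t,\qquad H_1=h_0+r\sqrt{\xi_1},\qquad H_{t+1}=(1+\gamma_tc_t)H_t.$$
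*Suppose that all $H_t$ are positive and that*
$$a_i\sum_{s=i+1}^T\gamma_sH_s<b_i\gamma_iH_i,\qquad1\le i\le T. \tag{B.1}$$
*Then there are a convex 1-Lipschitz function $h$ on $\mathbb R^{T+2}$ with $\min h=h(0)=h_0$, and a run of (2.2) on $h^2/2$ with $\|w_1\|=r$, such that*
$$h(w)\ge\min_{k\le t\le T+1}H_t\qquad\text{for all } k \text{ and } w\in\mathcal W_k.$$

*Proof.* Let $e_0,\dots,e_{T+1}$ be the standard basis. For $1\le t\le T+1$, define
$$u_t=\sqrt{\xi_1}\,e_0+\sum_{i=1}^{t-1}a_ie_i-b_te_t,$$
and set
$$h(w)=h_0+\max\{0,\langle u_1,w\rangle,\dots,\langle u_{T+1},w\rangle\}.$$
Each $u_t$ is a unit vector, and $\langle u_j,u_t\rangle=-c_t$ for $j>t$. Let $w_1=re_0$ and $w_{t+1}=w_t-\gamma_tH_tu_t$. Induction on $t$ gives
$$h_0+\langle u_j,w_t\rangle=H_t\qquad\text{for all } j\ge t. \tag{B.2}$$

The coordinate $w_t(i)$ vanishes for $i\ge t$. For $1\le i<t$, condition (B.1) gives
$$w_t(i)=b_i\gamma_iH_i-a_i\sum_{i<s<t}\gamma_sH_s>0.$$
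In particular, the iterates are distinct. For $j<t$ we obtain
$$\langle u_t-u_j,w_t\rangle=b_jw_t(j)+\sum_{i=j}^{t-1}a_iw_t(i)>0.$$

We also have $\langle u_t,w_t\rangle\ge0$. If $h_0=0$, this follows from (B.2). If $\xi_1=0$, the inner product equals $\sum_{1\le i<t}a_iw_t(i)$.

Thus $u_t$ attains the maximum at $w_t$. It follows that $h(w_t)=H_t$ and $H_tu_t\in\partial(h^2/2)(w_t)$, so the sequence is a run of (2.2). Finally, $h(w)\ge h_0+\langle u_{T+1},w\rangle$, and by (B.2) this affine function equals $H_t$ at each $w_t$. ∎

The loss $h^2/2$ satisfies (2.1), because its subgradients have norm at most $h$. Adding a non-negative constant preserves (2.1) and does not change the run.

*Proof of Theorem 1.* Let $\hat\gamma_t=\min\{\gamma_t,1\}$ and $a_t=\hat\gamma_t/(2S_t)$. Choose the other parameters as follows.

- If $\nu\ge D^2/(8S_1)$, take $h_0=\sqrt{2\nu}$, $r=\xi_1=0$ and $f=h^2/2$.
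- Otherwise take $h_0=0$, $r=D$, $\xi_1=1/(4S_1)$ and $f=\nu+h^2/2$.

In both cases $\min f=f(0)=\nu$, and
$$\frac{H_1^2}2=\max\Big\{\nu,\frac{D^2}{8S_1}\Big\}\ge\frac1{17}\Big(\nu+\frac{2D^2}{S_1}\Big). \tag{B.3}$$

We check the hypotheses of Lemma B.1. Since $a_t^2\le\frac14(S_{t+1}^{-1}-S_t^{-1})$, we have $\xi_t\le1/(4S_t)$. Hence $|c_t|\le1/(2S_t)$ and $|\gamma_tc_t|\le1/2$, so all $H_t$ are positive. Moreover,
$$1+\gamma_tc_t\le1+\frac{\gamma_t}{2S_t}\le\Big(1-\frac{\gamma_t}{S_t}\Big)^{-1/2}=\sqrt{\frac{S_t}{S_{t+1}}}.$$
Thus $H_t\sqrt{S_t}$ is non-increasing. By (A.1),
$$a_i\sum_{s=i+1}^T\gamma_sH_s\le2a_iH_i\sqrt{S_i}\big(\sqrt{S_i}-1\big)\le\gamma_iH_i\big(1-S_i^{-1/2}\big).$$
Since $1-S_i^{-1/2}<1-\xi_i\le b_i$, condition (B.1) holds.

We now bound the growth of $H_t$ from below. The inequality $b_s\ge1-\xi_s$ gives
$$c_s\ge a_s-\xi_s-\frac1{8S_s^2}.$$
The inequality $\gamma_s\le S_s$ gives
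$$\gamma_s^2c_s^2\le\frac{\gamma_s^2}{4S_s^2}\le\frac{\gamma_s}{4S_s^2}+\frac{(\gamma_s-1)_+}{4S_s}.$$
Exchanging the order of summation gives
$$\sum_{s<t}\gamma_s\xi_s\le\xi_1S_1+\sum_{s<t}a_s^2S_s\le\frac14+\sum_{s<t}\frac{\hat\gamma_s^2}{4S_s}.$$
We combine these bounds with (A.1) and with $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. As $\sum_{s<t}\gamma_sa_s=\rho_t/2$, we get
$$\log\frac{H_t}{H_1}\ge\frac{\rho_t}2-\sum_{s<t}\frac{\hat\gamma_s^2+(\gamma_s-1)_+}{4S_s}-\frac58=\frac{\rho_t}4-\frac58.$$
The equality uses $\hat\gamma_s^2+(\gamma_s-1)_+=\gamma_s\hat\gamma_s$.

The sequence $\rho_t$ is non-decreasing. By Lemma B.1, every $w\in\mathcal W_k$ therefore satisfies
$$f(w)\ge e^{-5/4}e^{\rho_k/2}H_1^2/2.$$
The theorem follows from (B.3) and $17e^{5/4}<60$. ∎

## C Proofs of the Upper Bound and Its Corollary

*Proof of Theorem 2.* Let $n=T+1$ and $w_0=w^*$. For the analysis, perform one more step, of size $\gamma_n=1/2$, on a fresh example. Write
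$$g_t=f'(w_t,z_t),\qquad F_t=\mathbb E[\phi(w_t)],\qquad P_t=\tfrac12\mathbb E\|g_t\|^2\le F_t.$$
Lemma A.1 gives $\phi(w)\le2\nu+\|w-w^*\|^2$, so these quantities are finite by induction.

**Step 1: weights.** Define
$$\zeta_t=S_{\min\{t+1,k\}}^{-1/2}\quad(0\le t\le n),\qquad p_t=1-\zeta_{t-1}/\zeta_t\quad(1\le t\le n).$$
Then $0\le p_t<1$, and $p_t=0$ for $t\ge k$. Set $v_n=1$ and
$$v_{t-1}=\big(1-(1-\gamma_t/2)p_t\big)v_t.$$
Let $\delta_0=v_0$ and $\delta_t=v_t-v_{t-1}\ge0$. Finally, let $q_0=\zeta_0/(2v_0)$ and $q_t=\zeta_t/v_t$ for $t\ge1$.

The sequence $q_t$ is non-decreasing, because $v_{t-1}/v_t\ge\zeta_{t-1}/\zeta_t$. We also have
$$M_t:=\sum_{s=0}^t\delta_sq_s=\frac{\zeta_0}2+\sum_{s=1}^t\Big(1-\frac{\gamma_s}2\Big)(\zeta_s-\zeta_{s-1}).$$
Since $1\ge\gamma_1\ge\dots\ge\gamma_T$, it follows that
$$M_t\le(1-\gamma_t/2)\zeta_t\quad(1\le t\le T),\qquad M_n\le\zeta_n. \tag{C.1}$$

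Let $W_t=\sum_{i=t}^n\gamma_i\zeta_i$. For $i\le T$, the bound $\gamma_i\le1$ gives
$$\gamma_i\zeta_i\le\gamma_iS_{i+1}^{-1/2}\le\gamma_iS_i^{-1/2}+\big(S_{i+1}^{-1/2}-S_i^{-1/2}\big).$$
Together with (A.1) and $\gamma_n\zeta_n\le1/2$, this yields $W_t\le2\sqrt{S_t}$ for $1\le t\le n$. For $1\le t<k$ we obtain
$$p_tW_{t+1}\le\frac{2\sqrt{S_{t+1}}\big(\sqrt{S_t}-\sqrt{S_{t+1}}\big)}{\sqrt{S_t}}\le\frac{\gamma_t}{\sqrt{S_t}}=(1-p_t)\gamma_t\zeta_t.$$
Equivalently,
$$p_tW_t\le\gamma_t\zeta_t. \tag{C.2}$$

**Step 2: a telescoping sum.** Let $m_t=\sum_{s=0}^t\delta_s(w_t-w_s)$ for $1\le t\le n$. Then $m_1=v_0(w_1-w^*)$ and $m_{t+1}=m_t-\gamma_tv_tg_t$ for $t<n$. Define $m_{n+1}$ by the same recursion. Expanding $\|m_{t+1}\|^2$ and summing over $t$ gives
$$\sum_{t=1}^n\gamma_tv_t\big(\mathbb E\langle g_t,m_t\rangle-\gamma_tv_tP_t\big)\le\frac{v_0^2D^2}2. \tag{C.3}$$

For $s\le t$, the points $w_s$ and $w_t$ are independent of $z_t$. Applying (A.2) with $\alpha=q_s/q_t$ and taking expectations gives
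$$\mathbb E\langle g_t,w_t-w_s\rangle\ge F_t+\Big(1-\frac{q_s}{q_t}\Big)P_t-\frac{q_t}{q_s}F_s.$$
Multiplying by $\delta_s$ and summing over $s$, we get
$$\mathbb E\langle g_t,m_t\rangle-\gamma_tv_tP_t\ge v_t\Big[F_t+\Big(1-\gamma_t-\frac{M_t}{\zeta_t}\Big)P_t\Big]-q_t\sum_{s=0}^t\frac{\delta_s}{q_s}F_s.$$
By (C.1) and $0\le P_t\le F_t$, the square bracket is at least $(1-\gamma_t/2)F_t$ for $t\le T$. It is at least $F_n/2$ for $t=n$.

Insert these bounds into (C.3) and collect the coefficient of each $F_t$.

- For $1\le t<k$, the coefficient is $(1-\gamma_t/2)v_t^2(\gamma_t-p_tW_t/\zeta_t)$. It is non-negative by (C.2).
- For $t\ge k$, we have $v_t=1$ and $\delta_t=0$. The coefficient is at least $\gamma_t/2$.
- The coefficient of $F_0=\nu$ is $-v_0W_1/q_0\ge-4v_0^2S_1$.

All $F_t$ are non-negative, and $\sum_{t=k}^n\gamma_t=S_k-1/2\ge S_k/2$. Therefore
$$\frac{S_k}4\,\mathbb E[\phi(w_\tau)]\le v_0^2\Big(\frac{D^2}2+4S_1\nu\Big). \tag{C.4}$$

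**Step 3: the size of $v_0$.** For $t<k$,
$$\frac{p_t}{1-p_t}=\sqrt{\frac{S_t}{S_{t+1}}}-1\le\frac{\gamma_t}{2S_{t+1}}.$$
Also $\sum_{t<k}\gamma_t^2/S_{t+1}\le\rho_k+1$, by (A.1) and $\gamma_t\le1$. Hence
$$v_0=\prod_{t<k}(1-p_t)\Big(1+\frac{\gamma_t}2\cdot\frac{p_t}{1-p_t}\Big)\le\sqrt{\frac{S_k}{S_1}}\exp\Big(\frac{\rho_k+1}4\Big).$$
Substituting into (C.4) gives
$$\mathbb E[\phi(w_\tau)]\le\sqrt e\,\Big(\frac{2D^2}{S_1}+16\nu\Big)e^{\rho_k/2}\le27E_k.$$
The two-sided bound on $R_{T,k}$ follows from this and Theorem 1. ∎

*Proof of Corollary 3.* (a) We have $S_1=1+\gamma T$ and
$$\rho_{T+2-m}=\gamma\sum_{j=m}^T\frac\gamma{1+\gamma j}.$$
By comparison with an integral, the sum differs from $\log\frac{1+\gamma T}{1+\gamma m}$ by at most one. Apply Theorem 2.

(b) With $j=T-t+1$, we have $\gamma_t=j/T$ and $S_t\ge j^2/(2T)$. Thus $\rho_{T+1}\le2$, while $S_1\asymp T$. Apply Theorem 2 with $k=T+1$. ∎

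## D Proof of the Rate for an Unknown Horizon

*Proof of Theorem 4.* By rescaling we may take $D=1$.

**Upper bound.** Let $\gamma_t=1/\log(et)$, so that $S_1\ge T/\log(eT)$. For $t\le T/2$ we have $S_t\ge T\gamma_T/2$. Since $\sum_{t\le T}\gamma_t^2=O(T\gamma_T^2)$, these indices contribute $O(1)$ to $\rho_{T+1}$. The other indices contribute at most
$$\gamma_{\lceil T/2\rceil}\sum_{t\le T}\frac{\gamma_t}{S_t}\le\gamma_{\lceil T/2\rceil}\log(1+T)=O(1).$$
Theorem 2 gives the claim.

**Lower bound.** We may assume that
$$R_T\le(\log T)/T\qquad\text{for all large } T, \tag{D.1}$$
since otherwise the limit superior is at least one.

We first rule out very large steps. Apply Lemma B.1 with $h_0=0$, $r=1$, $\xi_1=1/(4S_1)$, $a_T=1/2$ and $a_t=0$ for $t<T$. The left side of (B.1) is then zero. We have
$$H_T=H_1\prod_{t<T}(1-\gamma_t\xi_1)\ge\tfrac34H_1,\qquad c_T\ge\frac{\sqrt3-1}4>\frac16.$$
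Therefore $R_T\ge\gamma_T^2/(512S_1)$. If $\gamma_T=\max_{t\le T}\gamma_t\ge1$, then $S_1\le2T\gamma_T$, and so $R_T\ge\gamma_T/(1024T)$. By (D.1),
$$\max_{t\le T}\gamma_t=O(\log T). \tag{D.2}$$

Next we choose a bad horizon. Put $\Gamma(t)=\sum_{i\le t}\gamma_i$. Theorem 1 gives
$$R_T\ge\frac{\exp(\rho_{T+1}/2)}{30(1+\Gamma(T))}. \tag{D.3}$$
With (D.1), this forces $\Gamma(T)\ge T^{2/3}$ for large $T$. Since $\log_2(3/2)<2/3$, there are infinitely many $N$ with $\Gamma(2N)>\frac32\Gamma(N)$. Fix such an $N$, sufficiently large, and put
$$\beta=\frac{\Gamma(2N)}{6N},\qquad L=\log(1+\beta N)\ge\tfrac12\log N,\qquad M=\max_{t\le2N}\gamma_t.$$

Let $T$ maximize $\Gamma(t)-\beta t$ over $N\le t\le2N$. Comparison with $2N$ gives
$$\Gamma(T)-\Gamma(N)\ge\Gamma(2N)-\beta N-\Gamma(N)>\beta N.$$
Thus $T>N$ and $S_{N+1}\ge1+\beta N$. Comparison with $t-1$ gives $S_t\ge1+\beta(T-t+1)$ for $N<t\le T$. Consequently,
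$$\sum_{t=N+1}^T\frac1{S_t}\le\frac L\beta.$$
Using $S_t\le S_{t+1}+M$ and then (D.2), we also get
$$\sum_{t=N+1}^T\frac{\gamma_t}{S_t}\ge\sum_{t=N+1}^T\log\frac{S_t+M}{S_{t+1}+M}\ge L-\log(1+M)\ge\frac{3L}4.$$

Let $\lambda=\min\{\beta,1/2\}$. Every $\gamma\ge0$ satisfies $\gamma\min\{\gamma,1\}\ge2\lambda\gamma-\lambda^2$. Hence
$$\rho_{T+1}\ge\frac{3\lambda L}2-\frac{\lambda^2L}\beta\ge\frac{\lambda L}2.$$
Now (D.3) gives $R_T\ge N^{\lambda/8}/(360\beta N)$.

If $\beta\ge1/2$, this contradicts (D.1) for large $N$, because $\beta=O(\log N)$ by (D.2). Therefore $\lambda=\beta$. Since $N^{\beta/8}\ge\frac\beta8\log N$,
$$R_T\ge\frac{\log N}{2880N}\ge\frac{\log T}{2880T}.$$
This holds for infinitely many $T$. ∎

## E Proof of the Counterexamples for SCMDI

*Proof of Theorem 5.* Let
$$x^{(0)}=\frac{(0,1,b)}{\sqrt2},\qquad x^{(1)}=(1,0,0),\qquad x^{(2)}=\frac{(-1,1,0)}{\sqrt2}.$$
In case (a), take $b=1$. In cases (b) and (c), take $b=0$ and delete the third coordinate. Then
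$$\langle x^{(0)},x^{(1)}\rangle=0,\qquad\langle x^{(0)},x^{(2)}\rangle=\frac12,\qquad\langle x^{(1)},x^{(2)}\rangle=-\frac1{\sqrt2}.$$
The example $z^{(0)}=(x^{(0)},y)$, with $y>0$, has probability $1/T$. The examples $z^{(i)}=(x^{(i)},0)$, $i=1,2$, each have probability $(1-1/T)/2$.

In each case, $\psi$ will be even, convex and differentiable, with $\psi(0)=0$ and
$$0<\eta_t\psi'(a)<a\qquad\text{for all } a>0 \text{ and } t\ge T. \tag{E.1}$$

**The selected iterate.** For $T\le s\le2T-3$, let $\mathcal E_s$ be the event that
$$(z_s,z_{s+1},z_{s+2})=(z^{(0)},z^{(1)},z^{(2)})$$
and that $z^{(0)}$ occurs at no other time up to $2T-1$. These events are disjoint. For $T\ge4$, their union has probability
$$\frac{T-2}{4T}\Big(1-\frac1T\Big)^{2T-2}\ge\frac1{8e^2}\ge\frac1{60}.$$

On $\mathcal E_s$ we have $w_1=\dots=w_s=0$, and hence $\bar w_T=w_T=0$. The test (2.3) then accepts $t$ exactly when $\|w_{t+1}\|\ge\|w_t\|$. Step $s$ gives
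$$w_{s+1}=Kx^{(0)},\qquad K=\eta_s\psi'(y).$$
The next gradient vanishes, because $x^{(0)}\perp x^{(1)}$. So $t=s+1$ is accepted.

We claim that every later index is rejected. Write $r_i=\langle w_t,x^{(i)}\rangle$ for $i=1,2$. Suppose that step $t$ uses $z^{(i)}$ and that $r_i>0$. By (E.1), its length $\ell=\eta_t\psi'(r_i)$ lies in $(0,r_i)$. The step therefore has three effects:

- it leaves $r_i$ positive;
- it increases the other residual by $\ell/\sqrt2$;
- it changes $\|w_t\|^2$ by $\ell^2-2\ell r_i<0$.

Step $s+2$ uses $z^{(2)}$, with $r_2=K/2$ and $r_1=0$. After it, both residuals are positive, and they remain so. The claim follows by induction. Thus $w_{T^*}=Kx^{(0)}$ on $\mathcal E_s$.

The example $z^{(2)}$ has probability at least $1/4$. Using also $\phi^*\le\phi(0)=\psi(y)/T$ and the convexity of $\psi$, we obtain
$$\phi(Kx^{(0)})\ge\tfrac14\psi(K/2),\qquad\phi(Kx^{(0)})-\phi^*\ge\tfrac14\psi(K/2)-\frac{K\psi'(y)}T. \tag{E.2}$$
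The excess risk is non-negative outside these events. It therefore suffices to bound it on each $\mathcal E_s$ and divide by 60.

**Case (a).** Take $\psi(a)=a^2/2$ and $y=1/\sqrt2$. Then (E.1) holds, and $w^*=(0,0,1)$ has zero risk. Here $K=\eta/\sqrt2$, so the first inequality of (E.2) gives an excess risk of at least $\eta^2/64$.

In the other two cases, $\psi(a)-a^2/2$ is convex. The second moment matrix of $x$ has smallest eigenvalue at least $\frac14(1-1/\sqrt2)>1/16$. Hence $\phi$ is $\frac1{16}$-strongly convex, and $\|w^*\|^2\le32\phi(0)$.

**Case (b).** Take $\psi(a)=a^2/2$ and $y=\sqrt T$. Then (E.1) holds, $\phi^*\le1/2$ and $\|w^*\|^2\le16$. For $X_t=\mathbb E\|w_t-w^*\|^2$, convexity, (2.1) and strong convexity give
$$X_{t+1}\le X_t-2\eta_t\big(\mathbb E[\phi(w_t)]-\phi^*\big)+2\eta_t^2\,\mathbb E[\phi(w_t)]\le\Big(1-\frac{\eta_t}{32}\Big)X_t+\eta_t^2.$$
Since $\eta_t\le1/4$, induction gives $X_t\le16$ for all $t$. It follows that $\mathbb E\|\bar w_T-w_T\|^2\le64$. So the boundedness hypotheses of Theorem 1 in [10] hold uniformly in $T$.

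We have $\mu/\sqrt2\le K\le\mu$. By (E.2), the excess risk is at least $\mu^2/64-\mu/\sqrt T$. This is at least $\mu^2/128$ for large $T$.

**Case (c).** Here $\eta_t=32/(t+2)$. Take $y=\sqrt T$, $\epsilon=4\eta_T$ and
$$\psi(a)=\frac{a^2}2+\begin{cases}a^2/(2\epsilon),&|a|\le\epsilon,\\ |a|-\epsilon/2,&|a|>\epsilon.\end{cases}$$
Then $\psi'(a)^2\le(|a|+1)^2\le4\psi(a)+2$, and $\phi(0)\le1$. For $T\ge62$, $t\ge T$ and $a>0$, we have
$$\eta_t\psi'(a)\le\eta_T(1+1/\epsilon)a\le\tfrac34a.$$
So (E.1) holds.

Now $K=\eta_s(\sqrt T+1)$ lies between $16/\sqrt T$ and $64/\sqrt T$. Since $\psi(a)\ge|a|-\epsilon/2$, (E.2) gives an excess risk of at least
$$\frac K8-\frac\epsilon8-\frac{2K}{\sqrt T}\ge\frac2{\sqrt T}-\frac{144}T.$$
This is at least $1/\sqrt T$ for large $T$. ∎

To complete Remark 1, we check the constant in Theorem 6 of [10]. Besides the parameters bounded in case (c), it involves $\max_{t\le t_0}\mathbb E[\phi(w_t)]$, where $t_0$ depends only on $A$ and $\sigma$. In case (c), $\mathbb E[y^2]=1$ and $\psi(a)\le a^2+1/2$, so $\phi(w)\le2\|w\|^2+3$. With (2.1), this bounds the second moments of the first $t_0$ iterates independently of $T$. That constant is therefore bounded along our family.
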